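\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{problemstatement}{Problem Statement}
\newcommand{\real}{\mathbb{R}}
\newcommand{\setz}{\mathrm{Z}}
\newcommand{\lie}{\mathcal{L}_F}

\begin{document}
\title{An Elementary Proof of the Bound behind Isochronous Partitions\\ of Homogeneous Event-Triggered Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of the main theorem of Delimpaltadakis and Mazo \cite{dm} on \textit{region-based} self-triggered control. The theorem concerns smooth homogeneous systems and triggering functions with finite inter-event times. From non-negative coefficients satisfying two feasibility inequalities, it constructs a function that bounds the triggering function until the next event, scales as the triggering function does, and vanishes exactly once in time. We observe that the second inequality makes a \textit{constant} a strict subsolution of the scalar equation defining the bound. As a result, one elementary sign argument yields both the bound and the uniqueness of its zero. The higher order comparison lemma, the theory of monotone systems and the induction over derivatives of all orders, on which the original proof relies, are not needed. The proof covers bounds of every order and adds no hypothesis.
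\end{abstract}

\section{Introduction}
When a feedback loop is closed over a shared network, every transmission has a cost. Event-Triggered Control (ETC) reduces this cost by transmitting only when a \textit{triggering function} of the state reaches zero \cite{tabuada}. Self-Triggered Control (STC) avoids monitoring that function, by computing from each measurement a lower bound on the time remaining until the next event.

For homogeneous systems, it is shown in \cite{tosample} that inter-event times obey a power law along rays. In \cite{isochrony}, this law is combined with \textit{isochronous manifolds}, i.e. level sets of the inter-event time, and it is proposed to approximate them by bounding the triggering function with the output of a linear system. In \cite{dm}, Delimpaltadakis and Mazo correct the bounding step and point out that the bound should also scale properly and have a single zero-crossing. Their main theorem \cite[Theorem 5.3]{dm} provides such a bound in closed form. Its zero-level sets divide the state space into regions, each with a safe sampling period. The result is employed in \cite{traffic} to build traffic models of ETC loops. A variant for perturbed systems is derived in \cite{perturbed}, but only for bounds of first order.

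To our knowledge, the only available proof for bounds of arbitrary order is the one in \cite{dm}. It proceeds in three stages. First, an auxiliary bound is obtained from Gunderson's higher order comparison lemma \cite{gunderson}, with the theory of monotone systems identifying the right maximal solution. Second, that theory is invoked again to enlarge the initial condition. Third, the enlarged bound is shown to be increasing, by determining the signs of all its derivatives at time zero.

Here, the three stages are replaced by one. The contributions of this note are:
\begin{itemize}
\item We show that bounding the triggering function and increasing in time are two instances of one comparison: with the triggering function, and with its initial value.
\item We carry out this comparison by one-variable calculus, which gives a self-contained proof of \cite[Theorem 5.3]{dm} under its original hypotheses (Assumption \ref{ass} and inequalities \eqref{delta} below).
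\end{itemize}
The theorem, the construction and the reduction to a sphere are due to \cite{dm}. Our tools are classical as well. Examining the first time at which a strict inequality fails is the standard method for differential inequalities of Chaplygin type (see e.g. \cite{szarski}), and averaging a subsolution with a strict one is a familiar device in comparison proofs (see e.g. \cite{ishii}). What we add is the choice of the strict subsolution, which lets one argument deliver both conclusions.

\section{Notation and Preliminaries}
\subsection{Notation}
The Euclidean norm is written $|\cdot|$, and $u^{(i)}$ is the $i$-th time derivative of $u$, with $u^{(0)}=u$. Tuples stand for column vectors. The Lie derivatives of a function $\phi$ along a vector field $F$ are $\lie^0\phi=\phi$ and $\lie^{i+1}\phi=\nabla(\lie^i\phi)\cdot F$. Statements of \cite{dm} are numbered as in its arXiv version.

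\subsection{Event-Triggered Control Systems}
Let a plant $\dot\zeta=f(\zeta,\upsilon)$, with $\zeta\in\real^n$, be driven by a feedback $\upsilon(\cdot)$ evaluated at the last measurement $x$. With the error $\varepsilon=x-\zeta$, the extended state $\xi=(\zeta,\varepsilon)\in\real^{2n}$ evolves between samples according to:
\begin{equation}\label{system}
\dot\xi=F(\xi):=\begin{bmatrix}f(\zeta,\upsilon(\zeta+\varepsilon))\\-f(\zeta,\upsilon(\zeta+\varepsilon))\end{bmatrix}.
\end{equation}
We write $\xi(t;x)$ for the solution of \eqref{system} starting at $(x,0)$. Given a triggering function $\phi:\real^{2n}\to\real$, the \textit{inter-event time} of $x$ is:
\begin{equation*}
\tau(x):=\inf\{t>0:\phi(\xi(t;x))=0\}.
\end{equation*}

\subsection{Homogeneity and Scaling}
\begin{assumption}[\cite{dm}]\label{ass}
The system and the triggering function are such that:
\begin{itemize}
\item $F$ and $\phi$ are smooth and homogeneous of degrees $\alpha\geq1$ and $\theta\geq1$, i.e. $F(\lambda z)=\lambda^{\alpha+1}F(z)$ and $\phi(\lambda z)=\lambda^{\theta+1}\phi(z)$ for all $z\in\real^{2n}$ and $\lambda>0$.
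\item For each $x\neq0$, $\phi(\xi(t;x))$ is negative at $t=0$ and vanishes at some finite $t>0$.
\item $\setz\subset\real^n$ and $\Xi\subset\real^{2n}$ are compact neighbourhoods of the origin, and $\xi(t;x)\in\Xi$ whenever $x\in\setz$ and $\phi(\xi(t;x))\leq0$.
\end{itemize}
\end{assumption}
In \cite{dm} it is further assumed that the origin is the only equilibrium of the closed loop, which we do not need. By continuity, for $x\neq0$ we have $0<\tau(x)<\infty$, and $\phi(\xi(t;x))$ is negative on $[0,\tau(x))$ and zero at $\tau(x)$. Moreover, $\xi(t;\lambda x)=\lambda\xi(\lambda^\alpha t;x)$, as both sides solve \eqref{system} from $(\lambda x,0)$. This gives the scaling laws of \cite{tosample}:
\begin{equation}\label{scaling}
\phi(\xi(t;\lambda x))=\lambda^{\theta+1}\phi(\xi(\lambda^\alpha t;x)),\qquad \tau(\lambda x)=\lambda^{-\alpha}\tau(x),\qquad\lambda>0.
\end{equation}

\section{Problem Statement}
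The scheme of \cite{dm} requires a function $\mu(x,t)$ such that, for every $x\neq0$:
\begin{subequations}\label{req}
\begin{align}
&\mu(x,0)<0,\label{req init}\\
&\mu(x,t)\geq\phi(\xi(t;x)),\quad\forall t\in[0,\tau(x)],\label{req bound}\\
&\mu(\lambda x,t)=\lambda^{\theta+1}\mu(x,\lambda^\alpha t),\quad\forall t\geq0,\ \forall\lambda>0,\label{req scaling}\\
&\mu(x,t)=0\text{ for exactly one }t>0.\label{req zero}
\end{align}
\end{subequations}
The function is built from an integer $p\geq1$, which we call the order of the bound, and coefficients $\delta_0,\dots,\delta_p$ that satisfy \cite[Problem 1]{dm}:
\begin{subequations}\label{delta}
\begin{align}
&\lie^p\phi(z)\leq\sum_{i=0}^{p-1}\delta_i\lie^i\phi(z)+\delta_p,\quad\forall z\in\Omega_d,\label{delta lie}\\
&\delta_0\phi(x,0)+\delta_p\geq\epsilon>0,\quad\forall x\in\setz,\label{delta const}\\
&\delta_i\geq0,\quad i=0,\dots,p,\label{delta pos}
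\end{align}
\end{subequations}
where $\epsilon$ is a fixed constant and $\Omega_d=\{z\in\real^{2n}:|z|<d\}$ contains $\Xi$. Let $C=[1\ 0\ \dots\ 0]$, and define the $(p+1)\times(p+1)$ matrix $A$ and the vector $v(x)\in\real^{p+1}$ by:\footnote{In the corresponding formula of \cite{dm}, the Lie derivatives along \eqref{system} are written $\mathcal{L}_f$.}
\begin{equation}\label{A and v}
A\begin{bmatrix}\psi_1\\\vdots\\\psi_{p-1}\\\psi_p\\\psi_{p+1}\end{bmatrix}
=\begin{bmatrix}\psi_2\\\vdots\\\psi_p\\\sum_{i=0}^{p-1}\delta_i\psi_{i+1}+\psi_{p+1}\\0\end{bmatrix},\qquad
v(x)=\begin{bmatrix}\phi(x,0)\\\max\big(\lie\phi(x,0),0\big)\\\vdots\\\max\big(\lie^{p-1}\phi(x,0),0\big)\\\delta_p\end{bmatrix}.
\end{equation}
Finally, fix $r>0$ such that the sphere $D=\{x\in\real^n:|x|=r\}$ lies in $\setz$, and set:
\begin{equation}\label{mu}
\mu(x,t):=\big(\tfrac{|x|}{r}\big)^{\theta+1}\,C\,\boldsymbol{e}^{A(\frac{|x|}{r})^\alpha t}\,v\big(r\tfrac{x}{|x|}\big),\qquad x\neq0,\ t\geq0.
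\end{equation}
\begin{problemstatement}
Derive \eqref{req} for the function \eqref{mu} directly from Assumption \ref{ass} and \eqref{delta}.
\end{problemstatement}

\section{Approximations of Isochronous Manifolds}
We first recall how \eqref{req} leads to approximations of isochronous manifolds. Then, we state the single lemma that we use, followed by the main theorem.

\subsection{From Upper Bounds to Inner-Approximations}
For $\tau_\star>0$, the isochronous manifold and its approximation are:
\begin{equation*}
M_{\tau_\star}=\{x\neq0:\tau(x)=\tau_\star\},\qquad \underline{M}_{\tau_\star}=\{x\neq0:\mu(x,\tau_\star)=0\}.
\end{equation*}
The next statement is \cite[Theorem 5.1]{dm}, with the continuity that is implicitly used there made explicit. It is not needed for the main theorem. We include it for completeness, with essentially the original argument.
\begin{proposition}[\cite{dm}]\label{geometry}
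Let Assumption \ref{ass} hold, and let $\mu$ be any function that is continuous in $t$ and satisfies \eqref{req}. Then every ray $\{\lambda x:\lambda>0\}$, $x\neq0$, meets each of $\underline{M}_{\tau_\star}$ and $M_{\tau_\star}$ at exactly one point. The first point is no further from the origin than the second, and it moves strictly inwards as $\tau_\star$ grows.
\end{proposition}
\begin{proof}
Let $\tau^\downarrow(x)$ be the zero in \eqref{req zero}. Since $\mu(x,0)<0\leq\mu(x,\tau(x))$, we have $\tau^\downarrow(x)\leq\tau(x)$. By \eqref{req scaling} and \eqref{scaling}, the ray meets $\underline{M}_{\tau_\star}$ precisely at $\lambda=(\tau^\downarrow(x)/\tau_\star)^{1/\alpha}$, and $M_{\tau_\star}$ precisely at $\lambda=(\tau(x)/\tau_\star)^{1/\alpha}$. All claims follow from these two expressions.
\end{proof}

\subsection{The Upper Bound of the Triggering Function}
For a scalar function $u$ of time, define:
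\begin{equation*}
Pu:=u^{(p)}-\sum_{i=0}^{p-1}\delta_iu^{(i)}.
\end{equation*}
\begin{lemma}\label{lemma}
Let $\delta_0,\dots,\delta_{p-1}\geq0$, and let $u$ be $p$ times continuously differentiable on $[0,T]$. If $u(0),\dots,u^{(p-1)}(0)\geq0$ and $Pu>0$ on $[0,T]$, then $u$ is strictly increasing on $[0,T]$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\begin{theorem}[{\cite[Theorem 5.3]{dm}}]\label{main}
Let Assumption \ref{ass} hold, let $p\geq1$, let $\delta_0,\dots,\delta_p$ satisfy \eqref{delta}, and let $r>0$ be such that $D\subset\setz$. Then the function $\mu$ of \eqref{mu} satisfies \eqref{req} and is strictly increasing in $t$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}
Since \eqref{mu} is continuous in $t$, Proposition \ref{geometry} applies to it. Moreover, $\mu(x,\tau_\star)\leq0$ implies $\tau_\star\leq\tau(x)$, which is the test that region-based STC performs online.

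The idea of the proof is the following. For $x\in D$, the bound solves the scalar equation $Pu=\delta_p$. Inequality \eqref{delta lie} says that the triggering function is a subsolution, i.e. it satisfies $Pu\leq\delta_p$. Inequality \eqref{delta const} says that the constant $\phi(x,0)$ is a strict subsolution. The maxima in \eqref{A and v} say that each initial derivative of the bound is the larger of the corresponding derivatives of these two functions. Thus, the bound can be compared with their weighted averages, which are strict subsolutions as long as the constant has positive weight. One end of this family shows that the bound increases, and the other that it lies above the triggering function.

\begin{remark}
The first two stages of the proof in \cite{dm} could also be shortened by the linear vector comparison principle \cite{bellman,sogokon}, i.e. by variation of constants and the entrywise non-negativity of $\boldsymbol{e}^{At}$. Strict monotonicity would then be a second computation, with the series of $\boldsymbol{e}^{At}$. The present proof uses neither: the matrix exponential serves only as a notation for the solution of $Pu=\delta_p$. The general bounding lemma \cite[Lemma 5.2]{dm} is bypassed altogether.
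\end{remark}

\section{Conclusion}
The main theorem of \cite{dm} has been proved, for smooth homogeneous ETC systems under the original hypotheses, from one elementary lemma. The simplification comes from inequality \eqref{delta const}. In \cite{dm} it serves only to exclude multiple zero-crossings, whereas here it also supplies the strictness that makes a general comparison theorem unnecessary.

\section*{Appendix: Technical Proofs}
\begin{proof}[\textbf{Proof of Lemma \ref{lemma}}]
The hypotheses give $u^{(p)}(0)>0$. Suppose that $u^{(p)}$ has a first zero $t_\star\in(0,T]$. Integrating repeatedly from the non-negative initial values, we find that $u^{(p-1)},\dots,u$ are positive on $(0,t_\star]$. Then $Pu(t_\star)\leq0$, a contradiction. Hence $u^{(p)}>0$ on $[0,T]$, and the same integrations give $\dot u>0$ on $(0,T]$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
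Formula \eqref{mu} gives \eqref{req scaling} at once, and \eqref{req init} because $\phi(\cdot,0)<0$ on $D$. By \eqref{req scaling} and \eqref{scaling}, the remaining claims are unchanged when $x$ is replaced by $\lambda x$. So, fix $x\in D$ and write:
\begin{equation*}
m(t)=\mu(x,t),\qquad h(t)=\phi(\xi(t;x)),\qquad h_0=h(0).
\end{equation*}
Then $h^{(i)}(t)=\lie^i\phi(\xi(t;x))$. Reading $\dot\psi=A\psi$ row by row for $\psi(t)=\boldsymbol{e}^{At}v(x)$, we get $\psi=(m,\dot m,\dots,m^{(p-1)},\delta_p)$ and:
\begin{equation*}
Pm=\delta_p,\qquad m(0)=h_0,\qquad m^{(i)}(0)=\max\big(h^{(i)}(0),0\big)\quad(1\leq i<p).
\end{equation*}
On $[0,\tau(x)]$ we have $h\leq0$, so that $\xi(t;x)\in\Xi\subset\Omega_d$. Hence, regarding $h_0$ as a constant function, \eqref{delta lie} and \eqref{delta const} give:
\begin{equation*}
Ph\leq\delta_p\ \text{ on }[0,\tau(x)],\qquad Ph_0=-\delta_0h_0<\delta_p.
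\end{equation*}
For $0\leq s<1$, consider on $[0,\tau(x)]$ the function:
\begin{equation*}
u_s:=m-sh-(1-s)h_0.
\end{equation*}
By linearity, $Pu_s>0$. Also, $u_s(0)=0$ and $u_s^{(i)}(0)=\max(h^{(i)}(0),0)-sh^{(i)}(0)\geq0$ for $1\leq i<p$. By \eqref{delta pos} and Lemma \ref{lemma}, $u_s$ is strictly increasing, and in particular $u_s\geq0$.

Letting $s\to1$ gives $m\geq h$ on $[0,\tau(x)]$, which is \eqref{req bound}. For $s=0$, the function $u_0=m-h_0$ does not involve the trajectory, so the lemma applies on every interval $[0,T]$, and $m$ is strictly increasing on $[0,\infty)$. Since $m(0)<0=h(\tau(x))\leq m(\tau(x))$, it has exactly one zero, which is \eqref{req zero}.
\end{proof}

\end{document}
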